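\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Res}{\mathcal{O}}

\title{Two dichotomy theorems for fair and efficient resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the existence of fair and Pareto-efficient allocations of indivisible goods for whole families of fairness criteria at once, and obtain these results:
\begin{itemize}
\item Let utilities be additive, and let each agent demand at least $f(B)$ for herself whenever $B$ is the multiset of positive values she sees in another bundle. Here $f$ is any fixed rational-valued function between $0$ and the sum. Then a fair and efficient allocation always exists, or $f(B)$ is the largest value that $f$ gives to a single member of $B$, or deciding existence is $\Stwo$-hard.
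\item Let a criterion accept all envy-free allocations, bound envy up to a constant factor and one good, survive the departure of agents, and be immune to small enough private gifts. Over additive, submodular or subadditive utilities, either a fair and efficient allocation always exists, or it is $\Stwo$-hard even to distinguish settings with an \emph{envy-free} efficient allocation from settings with no \emph{fair} efficient allocation.
\item In particular, existence is $\Stwo$-complete for EFX and for pairwise maximin shares under additive utilities (zero values allowed), and for EF1 under submodular utilities.
\end{itemize}
Each $\Stwo$-hardness result holds for a constant number of agents with numbers in binary, and also for an unbounded number of agents with numbers in unary.
\end{abstract}

\section{Introduction}

Suppose that indivisible resources are to be divided among agents who regard them as goods. We would like the division to be fair and Pareto-efficient. Answering a question of Bouveret and Lang \cite{BL}, de Keijzer \cite{dK} (see also \cite{dKBKZ}) showed that if fairness means envy-freeness, then deciding whether this is possible is $\Stwo$-complete for additive utilities. Bu and Tao \cite{BT} recently extended this to a constant number of agents, and to three utility values.

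The usual response has been to relax envy-freeness. For envy-freeness up to one good (EF1) and additive utilities the decision problem disappears, because a fair and efficient allocation always exists \cite{CKMPSW}. For many other relaxations there are counterexamples, and their complexity has been examined one at a time. For envy-freeness up to any positively valued good (EFX) the problem is known to be $\NP$-hard. For the variant EFX$_0$, which also counts worthless goods, it is $\Stwo$-complete \cite{GM,LNT}. For EF1 under submodular utilities, counterexamples and $\NP$-hardness were found in 2026 \cite{MS,CN,Teh}. This leads to two questions:
\begin{enumerate}
\item Which relaxations of envy-freeness escape the second level of the polynomial hierarchy?
\item If a relaxation cannot always be met efficiently, does it at least help in settings where exact envy-freeness can be?
\end{enumerate}

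In section \ref{sec:threshold} we answer the first question for additive utilities and all \emph{threshold criteria}, in which an agent compares her utility with a discounted appraisal of the goods she wants in another bundle. We assume no monotonicity, continuity or scale invariance of the appraisal. There are only two ways to escape (theorem \ref{thm:threshold}). The criterion can be compatible with efficiency in every setting, or it can appraise a bundle by a single item, in which case it amounts to individual lower bounds on the utilities.

In section \ref{sec:general} we give a negative answer to the second question, for every criterion that satisfies four axioms (theorem \ref{thm:general}). The utilities may come from any class that is closed under restriction and under adding additively valued goods. One counterexample, of any size or shape, makes it $\Stwo$-hard to separate settings with an envy-free efficient allocation from settings with no fair efficient allocation. None of the axioms can be dropped unless $\NP=\Stwo$. Known counterexamples then settle the complexity for EFX, for pairwise and groupwise maximin shares, and for submodular EF1. They also show that EF1 is a sharp boundary for additive utilities: if the forgiven envy is reduced from one good to any fixed smaller fraction of that good, a trivial problem becomes $\Stwo$-complete.

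Both theorems rest on an intermediate problem, which we treat in section \ref{sec:workshop}. It asks whether one extra resource lets a group improve on every allocation that is not grossly unbalanced. A reduction for exact envy-freeness can force resources into place through tight envy constraints. Ours cannot do so, since it must work for criteria that tolerate a great deal of envy.

Two ideas come from \cite{dK}: encoding a truth assignment as a chain of compensations, and adding agents whose only role is to object to certain bundles. Building a reduction around one particular counterexample is a familiar device. Our model for doing this with an arbitrary counterexample is the theorem of Lewis and Yannakakis on node deletion problems \cite{LY}. Our theorems do not say on which side a given criterion falls, and our reductions use zero values, so we make no claim about strictly positive utilities or about chores. We assume familiarity with the polynomial hierarchy.

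\section{Complexity of deciding whether one extra resource permits an improvement}\label{sec:workshop}

We begin with the definitions used throughout. We then introduce the intermediate problem and prove it hard twice, first with two agents and then with small numbers.

\subsection{Preliminaries}

\begin{definition}[Setting and allocation]
A \emph{setting} consists of a finite set of agents, a finite set $\Res$ of resources, and for each agent $a$ a monotone utility function $u_a:2^{\Res}\to\mathbb{Q}_{\ge0}$ with $u_a(\varnothing)=0$. An \emph{allocation} $X$ gives the agents pairwise disjoint bundles $X_a$; resources may stay unallocated. It is \emph{envy-free} if $u_a(X_a)\ge u_a(X_b)$ for all $a,b$. It is \emph{efficient} if no allocation is at least as good for every agent and better for some agent.
\end{definition}

An agent values a resource \emph{additively} if it has the same marginal value for her in every bundle. She \emph{wants} it if this value is positive. A resource is \emph{private} to her if she wants it and its marginal value to everyone else is always zero. An agent is additive if she values all resources additively. We often use the following observation.
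\begin{quote}
$(*)$ If everyone values a resource additively and someone wants it, then every efficient allocation gives it to an agent who wants it.
\end{quote}

\begin{definition}[Bounded envy]
Let $K\ge1$ be an integer. An additive agent $a$ has \emph{$K$-bounded envy} in $X$ if for every agent $b$ with $X_b\neq\varnothing$,
\[
u_a(X_b)\le K\Bigl(u_a(X_a)+\max_{o\in X_b}u_a(o)\Bigr).
\]
\end{definition}

\begin{definition}[$F$-EXISTENCE]
A \emph{criterion} $F$ declares each allocation of each setting to be fair or unfair. The problem $F$-EXISTENCE asks whether a given setting has a fair and efficient allocation. A setting that has none is a \emph{counterexample} for $F$.
\end{definition}

The criterion is always fixed, and is not part of the input. We call a problem hard \emph{in both regimes} if there are two Karp reductions to it. The first produces a constant number of agents, where the constant may depend on the criterion. The second produces only numbers with polynomially bounded numerators and denominators.

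Suppose two settings have disjoint resources and exactly one agent in common. To \emph{glue} them, we give this agent the sum of her two utility functions, and let all other agents ignore the resources of the other setting. The \emph{restriction} of an allocation to one of the two parts gives each agent of that part the resources of that part which she holds.

\begin{lemma}\label{lem:glue}
An allocation of a glued setting is efficient if and only if both restrictions are efficient.
\end{lemma}
\begin{proof}
An improvement of one restriction is an improvement of the whole, since agents outside that part ignore its resources. Conversely, let both restrictions of $X$ be efficient, and let $Y$ be at least as good as $X$ for everyone. In each part no unshared agent loses, so the shared agent does not gain there. She does not lose in total, so she breaks even in each part. By efficiency of the restrictions, nobody gains.
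\end{proof}

\begin{definition}[Workshop]
A \emph{workshop} has additive agents: one \emph{cashier} $c$ and some \emph{workers}. Each worker $a$ has an integer \emph{quota} $q_a$. Each resource has a positive integer \emph{size}, is wanted by at least one agent, and is worth its size to those who want it. One resource, of size $\gamma$, is the \emph{key}; the cashier does not want it. The other resources form the \emph{stock}. We write $\omega$ for the least integer such that the cashier values the whole stock at less than $\omega\gamma$.

An allocation of the stock is \emph{clean} if every stock resource goes to an agent who wants it. It is \emph{improvable} if the stock together with the key can be allocated so that the cashier gains at least $\gamma$ and no worker loses.
\end{definition}

\begin{definition}[Sound, open and blocked workshops]
A workshop is
\begin{itemize}
\item \emph{$K$-sound} if every clean allocation in which all workers have $K$-bounded envy gives each worker at least her quota;
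\item \emph{open} if every clean allocation that gives each worker at least her quota is improvable;
\item \emph{blocked} if it has a clean allocation that is not improvable, in which no worker prefers another bundle, or the key, to her own bundle. We call this a \emph{blocking allocation}.
\end{itemize}
\end{definition}

In a $K$-sound workshop a blocking allocation meets the quotas, so the workshop cannot be both blocked and open. In the next two theorems, yes-instances of a $\Stwo$-complete problem are mapped to blocked workshops and no-instances to open ones.

\subsection{Workshops with two agents}

\begin{theorem}\label{thm:two}
For every fixed $K$, it is $\Stwo$-hard to distinguish blocked from open $K$-sound workshops, even with one worker and $\omega\le6K$.
\end{theorem}
\begin{proof}
Let $G$ be a graph with oriented edges $e_0,\dots,e_{m-1}$. It is \emph{$\mathbb{Z}_3$-colourable} if for every $\varphi\in\mathbb{Z}_3^m$ there is a map $x$ from the vertices to $\mathbb{Z}_3$ such that $x(\mathrm{head}(e_j))-x(\mathrm{tail}(e_j))\ne\varphi_j$ for all $j$. Deciding this is $\Pi_2^p$-complete \cite{KN} (see also \cite{Kral}). We may assume that $m\geq1$ and that no vertex is isolated. Put $P=15^m$ and create the following \emph{small} resources.
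\begin{itemize}
\item For every vertex $v$ there are two resources of size $5\sum_j\delta_{jv}15^j$. Here $\delta_{jv}$ is $1$ if $v$ is the head of $e_j$, $2$ if $v$ is its tail, and $0$ otherwise.
\item For every $j\in\{0,\dots,m-1\}$ there are eleven resources of size $15^j$.
\end{itemize}
Each has size less than $P$, and their total size is $41(P-1)/14<3P$. The next lemma is a modular relative of the hardness of finding gaps among subset sums \cite{EW}.

\begin{lemma}\label{lem:residues}
Every residue modulo $P$ is attained by the total size of a set of small resources if and only if $G$ is $\mathbb{Z}_3$-colourable.
\end{lemma}
\begin{proof}
Take $x(v)\in\{0,1,2\}$ resources for vertex $v$ and $r_j\in\{0,\dots,11\}$ resources for edge $e_j$. Let $y_j=x(\mathrm{head}(e_j))+2x(\mathrm{tail}(e_j))$. Then $y_j\le 6$, and modulo $3$ it is the colour difference on $e_j$. The total size is $\sum_j(5y_j+r_j)15^j$. Its $j$th digit in base $15$ is $(5y_j+r_j+\rho_j)\bmod15$, where $\rho_j$ is the incoming carry. Since $30+11+2<45$, all carries are at most $2$.

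Suppose that $\varphi$ admits no colouring. Consider the residue with digits $(5\varphi_j+14)\bmod15$. Every $x$ has $y_j\equiv\varphi_j\pmod3$ for some $j$. At that digit we would need $r_j+\rho_j\equiv14\pmod{15}$, whereas $0\le r_j+\rho_j\le13$. So this residue is not attained.

Suppose that $G$ is colourable, and let $t_0,\dots,t_{m-1}$ be the digits of any residue. For each $j$ there is exactly one $\varphi_j\in\mathbb{Z}_3$ with $(t_j-5\varphi_j)\bmod15\in\{12,13,14,0,1\}$. Choose a colouring $x$ for this $\varphi$. Then $(t_j-5y_j)\bmod15$ lies between $2$ and $11$ for all $j$. Starting from $j=0$, let $r_j$ be this number minus $\rho_j$. This is between $0$ and $11$, and it produces the digit $t_j$.
\end{proof}

The stock consists of the small resources and $M=7K+6$ resources of size $P$. The cashier and the single worker both want all of it. The key has size $\gamma=3P+1$, and the worker's quota is $6P$. The stock has total size below $(M+3)P\le16KP$, so $\omega\le6K$. If the worker has less than $6P$ in a clean allocation, the cashier has more than $7KP=K(6P+P)$. Hence the workshop is $K$-sound.

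Suppose $G$ is colourable. Take a clean allocation that meets the quota, and let $s$ be the cashier's utility. Then $s<(M-3)P$, so $3P<s+\gamma\le MP$. By lemma \ref{lem:residues}, some set of small resources has total size $\sigma\equiv s+\gamma\pmod P$, and $\sigma<3P$. Give the cashier this set and $(s+\gamma-\sigma)/P\le M$ resources of size $P$. Give the worker the rest and the key. The cashier gains $\gamma$ and the worker breaks even, so the workshop is open.

Suppose $G$ is not colourable. The residue $0$ is attained and some residue is not. So there is a set of small resources, of total size $s$ say, such that the residue of $s+1$ is not attained. Give this set to the cashier and the rest of the stock to the worker, who then has at least $MP>\max(s,\gamma)$. To improve this allocation, the cashier would have to hold stock of total size exactly $s+\gamma\equiv s+1\pmod P$. This is impossible, so the workshop is blocked.
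\end{proof}

\subsection{Workshops with small numbers}

\begin{theorem}\label{thm:small}
For every fixed $K$, it is $\Stwo$-hard to distinguish blocked from open $K$-sound workshops, even if all sizes and quotas are polynomially bounded.
\end{theorem}
\begin{proof}
We reduce from the complement of the $\Pi_2^p$-complete problem $\forall\exists$3CNF \cite{SU}. First we turn the formula into a covering problem. The ground set $\Omega$ has an element for each variable, each clause, and each occurrence of a literal in a clause. We use the following indexed family of sets.
\begin{itemize}
\item For each variable and truth value, there is a set containing the variable and those of its occurrences that this value makes false.
\item For each occurrence $\ell$ in a clause $C$, there are the sets $\{C,\ell\}$ and $\{\ell\}$.
\end{itemize}
We add dummy elements, each with its own singleton set, until we can write $\Omega=\{1,\dots,n\}$ with $n\ge2$ a power of two. The two sets of a universal variable form a \emph{group}, and every other set is a group by itself. A \emph{selection} picks one set from each group.

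An exact cover of $\Omega$ chooses a truth value for each variable, and must cover each clause using a true occurrence. Conversely, every satisfying assignment gives an exact cover. So the formula is a yes-instance of $\forall\exists$3CNF if and only if every selection contains an exact cover.

Give element $e$ the weight $w(e)=n+e$, extend $w$ additively to sets, and put $W=w(\Omega)$. Halve $\Omega$ repeatedly into intervals to obtain a complete binary tree. If $D$ has left half $D'$ and right half $D''$, then $w(D')<w(D'')<2w(D')$. Neither weight divides the other, so for nonnegative integers $x,y$,
\begin{equation}\label{eq:unique}
x\,w(D')+y\,w(D'')=w(D)\quad\Longrightarrow\quad x=y=1.
\end{equation}

The workshop is a supply chain. A \emph{product} is a supply of resources of equal size, wanted only by the worker who \emph{produces} it and by its \emph{customers}. The workers and products are as follows.
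\begin{center}
\begin{tabular}{l|l|l}
worker & size of product & customers\\\hline
$s$ & $1$ & all $b_\Gamma$\\
$b_\Gamma$, for each group $\Gamma$ & $w(S)$, one product for each $S\in\Gamma$ & $a_S$\\
$a_S$, for each set $S$ & $1$ & all $a_{S,e}$ with $e\in S$\\
$a_{S,e}$, for each $S$ and $e\in S$ & $w(e)$ & $t_{\{e\}}$\\
$t_D$, for each tree node $D\ne\Omega$ & $w(D)$ & $t_{\mathrm{parent}(D)}$\\
$t_\Omega$ & $W$ & the cashier
\end{tabular}
\end{center}
The key has size $\gamma=W$ and is wanted only by $s$.

We fix the supplies along the chain, suppliers before customers. For a worker $v$, let $I_v$ be the total size of all products of which she is a customer. Let $\kappa_v$ be the number of customers that each of her products has. Her quota is $q_v=I_v+2W$. Each of her products has total size $\Lambda_v$, defined as the least integer that is at least $3K\kappa_vq_v$ and is divisible by the sizes of her (at most two) products. Thus $\Lambda_v\le3K\kappa_vq_v+W^2$.

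These numbers are polynomially bounded up to and including the leaves of the tree, since only five levels are involved. At an inner node, let $\Lambda'$ be the larger supply of its two children. Then $\Lambda_v\le3K(2\Lambda'+2W)+W^2$, and so $\Lambda_v+2W^2\le6K(\Lambda'+2W^2)$. The tree has height $\log_2n$, so it contributes a factor of at most $n^{\log_2(6K)}$. The construction therefore takes polynomial time.

Suppose worker $v$ has less than $q_v$ in a clean allocation, and consider one of her products. Some customer holds resources of this product of total size more than $(\Lambda_v-q_v)/\kappa_v\ge2Kq_v$. Every resource has size at most $W\le q_v$, so $v$ does not have $K$-bounded envy. Hence the workshop is $K$-sound. Two lemmas complete the proof.

\begin{lemma}
If every selection contains an exact cover, then the workshop is open.
\end{lemma}
\begin{proof}
Take a clean allocation that meets the quotas. Every worker gets at least $2W$ from her own products, so she gets at least $W$ from one of them. For each $b_\Gamma$, select a set whose product has this property. Let $\mathcal{C}$ be an exact cover within this selection.

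Give the key to $s$. For each $S\in\mathcal{C}$, with group $\Gamma$, make the following transfers, in which each worker hands over her own product. Worker $s$ gives $w(S)$ resources to $b_\Gamma$, and $b_\Gamma$ gives one resource of size $w(S)$ to $a_S$. For each $e\in S$, worker $a_S$ gives $w(e)$ resources to $a_{S,e}$, who gives one resource to $t_{\{e\}}$. Finally, each $t_D$ gives one resource to her customer. Nobody hands over a total size above $W$, so all transfers are possible. Every worker breaks even and the cashier gains $W$.
\end{proof}

\begin{lemma}
If some selection contains no exact cover, then the workshop is blocked.
\end{lemma}
\begin{proof}
Give every product to its producer, with one exception: if $S\in\Gamma$ is not selected, then $b_\Gamma$'s product for $S$ goes entirely to $a_S$. This allocation is clean, and every worker $v$ has at least $\Lambda_v\ge I_v+W$. Another bundle is worth at most $I_v$ to her, unless $v=b_\Gamma$ and it is the bundle of the unselected $a_S$. That bundle is worth exactly $\Lambda_v$ to her. So no worker prefers another bundle or the key.

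Suppose the allocation is improvable. Total utility can rise by at most the size $W$ of the key. So in the new allocation every resource is with an agent who wants it, the cashier gains exactly $W$, and every worker breaks even. An unselected $a_S$ already held everything she wants, so she keeps all of it. All other stock can only move from producer to customer, and every worker gives away the same total size as she receives.

Worker $t_\Omega$ gives away $W$. By \eqref{eq:unique} and induction down the tree, each $t_D$ gives away exactly $w(D)$. So each $t_{\{e\}}$ receives exactly one resource, from $a_{S(e),e}$ for some set $S(e)\ni e$. It follows that $a_S$ gives away the total weight of $\{e:S(e)=S\}\subseteq S$. This weight is zero if $S$ is not selected. If $S$ is selected, it equals what $a_S$ receives, which is a multiple of $w(S)$. So every set of the form $S(e)$ is selected and is assigned to all of its elements. These sets form an exact cover within the selection, a contradiction.
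\end{proof}
\end{proof}

\section{Complexity of fair and efficient allocation for threshold criteria}\label{sec:threshold}

In this section all agents are additive. The \emph{view} of agent $a$ on a bundle $S$ is the multiset $a[S]$ of the positive values $u_a(o)$ with $o\in S$.

\begin{definition}[Threshold criterion]
Let $f$ map finite multisets of positive rationals to rationals, with $0\le f(B)\le\sum B$. Agent $a$ is \emph{content} in $X$ if $u_a(X_a)\ge f(a[X_b])$ for all $b\ne a$. The \emph{threshold criterion} $f$ declares $X$ fair if all agents are content.
\end{definition}

For nonempty $B$, the choices $\sum B$, $\sum B-\max B$ and $\sum B-\min B$ give envy-freeness, EF1 and EFX respectively.

\begin{definition}[Itemwise criterion]
We call $f$ \emph{itemwise} if $f(B)=\max_{\beta\in B}f(\{\beta\})$ for every nonempty $B$.
\end{definition}

\begin{theorem}\label{thm:threshold}
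For additive utilities, every threshold criterion $f$ falls under one of three cases.
\begin{enumerate}
\item There is no counterexample, so a fair and efficient allocation always exists.
\item There is a counterexample and $f$ is itemwise. Then $f$-EXISTENCE asks only whether some allocation gives every agent $a$ at least $\max f(\{u_a(o)\})$, taken over the resources $o$ that she wants. This problem is in $\NP$ if $f$ is computable in polynomial time.
\item There is a counterexample and $f$ is not itemwise. Then $f$-EXISTENCE is $\Stwo$-hard in both regimes, and $3n+12$ agents suffice if there is a counterexample with $n$ agents. The problem is $\Stwo$-complete if $f$ is computable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be itemwise. An allocation that meets the bounds in case 2 is fair, and any efficient allocation that is at least as good for everyone meets them too. Conversely, a fair and efficient allocation allocates every resource $o$ that $a$ wants. Her utility is at least $f(\{u_a(o)\})$, by fairness if someone else holds $o$, and by $f(\{u_a(o)\})\le u_a(o)$ if she does. This proves case 2.

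For membership in case 3, we guess an allocation, check fairness, and check universally that no allocation improves on it.

For hardness we pass through \emph{markets}. A market is an additive setting in which every resource is wanted by someone, some agents have a quota, and the remaining agents are called \emph{watchers}. An allocation is \emph{acceptable} if all quotas are met and all watchers are content. Lemma \ref{lem:market} turns a workshop into a market, using only that $f$ is not itemwise. Lemma \ref{lem:quota} removes the quotas, using only a counterexample. Both constructions keep polynomially bounded numbers polynomially bounded. Case 3 therefore follows from theorems \ref{thm:two} and \ref{thm:small} with $K=1$. Starting from theorem \ref{thm:two}, the market has three agents with quotas and at most twelve watchers, which gives the bound $3n+12$.

\begin{lemma}\label{lem:market}
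Suppose $f$ is not itemwise. From a $1$-sound workshop we can build in polynomial time a market that has an acceptable efficient allocation if the workshop is blocked, and none if it is open.
\end{lemma}
\begin{proof}
Let $B=\{\beta_1,\dots,\beta_k\}$ be a nonempty multiset of least cardinality for which $f(B)$ differs from $\mu=\max_if(\{\beta_i\})$. Then $k\ge2$. On a proper submultiset of $B$ the value of $f$ is at most $\mu$, and it equals $\mu$ if the submultiset contains a maximizing $\beta_i$. Choose a rational $\theta$ strictly between $f(B)$ and $\mu$. We are in \emph{case I} if $f(B)>\theta>\mu$, and in \emph{case II} if $f(B)<\theta<\mu$.

We extend the workshop as follows.
\begin{itemize}
\item We add $\omega$ \emph{coins} and $k-1$ \emph{tokens} $h_2,\dots,h_k$.
\item We add an agent $z$ with quota $1$. The cashier gets quota $\omega\gamma$, and the workers keep their quotas.
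\item For each coin we add two watchers, each with a private resource.
\item The \emph{keeper} is $z$ in case I and the cashier in case II. She values each token at an integer $H$ that exceeds her value for all non-tokens together. Her quota is raised by $(k-1)H$.
\end{itemize}
The new coefficients are shown below; empty cells are zero, and the workshop's own values are unchanged.
\begin{center}
\begin{tabular}{l|c|c|c}
 & cashier & $z$ & a watcher\\\hline
key & & $1$ & \\
coin & $\gamma$ & $2$ & $\beta_1$, for her own coin only\\
token $h_i$ & $H$ in case II & $H$ in case I & $\beta_i$\\
her private resource & & & $\theta$
\end{tabular}
\end{center}
The keeper meets her quota exactly when she holds all tokens and meets her original quota from other resources.

Suppose the workshop is blocked. Use a blocking allocation for the stock. Give the coins to the cashier, the key to $z$, the tokens to the keeper, and the private resources to their owners. All quotas are met. In case I each watcher sees only proper submultisets of $B$. In case II her only nonempty view is $B$. So all watchers are content.

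Now take any allocation that is at least as good for everyone. The keeper still holds all tokens. The cashier still holds all coins, since otherwise she would have to gain at least $\gamma$ from the stock while no worker loses. Therefore $z$ still holds the key, and neither $z$ nor a watcher gains. The workshop agents share only the stock, whose total utility is already maximal in a clean allocation. So nobody gains, and our allocation is efficient.

Suppose the workshop is open and $Y$ is acceptable and efficient. The keeper holds all tokens. Fix a coin; it is allocated by $(*)$. One of its two watchers does not hold it, and she has utility at most $\theta$. In case I the coin cannot be with $z$, since the watcher would then see $B$. In case II it must be with the cashier. Otherwise the watcher would see $\{\beta_1\}$ and $\{\beta_2,\dots,\beta_k\}$, and one of these has $f$-value $\mu>\theta$.

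In both cases $z$ has no coin, so by her quota she has the key. The cashier has a coin, since the stock alone cannot meet her quota. By $(*)$ the stock is allocated cleanly, and the workers meet their quotas, so this allocation of the stock is improvable. Let $z$ hand over the key, carry out the improvement, and let the cashier give $z$ one coin. Nobody loses and $z$ gains, a contradiction.
\end{proof}

\begin{lemma}\label{lem:quota}
Suppose $f$ has a counterexample $J$ with $n$ agents. From a market we can build in polynomial time a setting that has a fair and efficient allocation if and only if the market has an acceptable efficient allocation. Each agent with a quota is replaced by $n$ agents.
\end{lemma}
\begin{proof}
We may delete from $J$ all resources that nobody wants. Number its agents $1,\dots,n$, and let $T$ be the largest value any of them has for all resources together. Call a vector $(t_1,\dots,t_n)\ge0$ of bonuses \emph{sufficient} if $J$ has an efficient allocation $Z$ with
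\[
u_i(Z_i)+t_i\ge f(i[Z_j])\qquad\text{for all }i\ne j.
\]
The zero vector is not sufficient, and $(T,\dots,T)$ is. Raise the coordinates from $0$ to $T$ one by one. There is an index $p$ such that
\[
t(x)=(\underbrace{T,\dots,T}_{p-1},x,0,\dots,0)
\]
is sufficient for $x=T$ but not for $x=0$. Since $J$ has finitely many allocations and the inequalities are weak, there is a rational $\tau>0$ such that $t(x)$ is sufficient exactly when $x\ge\tau$. The objects $J$, $p$ and $\tau$ do not depend on the input.

Let $Q$ be an integer larger than every quota and every agent's total value in the market, and put $\lambda=\tau/Q$. For each agent $a$ with a quota $q_a$, multiply her utilities by $\lambda$. Then glue on a fresh copy $J_a$ of $J$, with $a$ in the role of $p$. In this copy, give each of the agents $1,\dots,p-1$ a private resource worth $T$, and give $a$ a private resource worth $\tau-\lambda q_a>0$.

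By lemma \ref{lem:glue} and $(*)$, an allocation of the new setting is efficient exactly when the added private resources are with their owners and its restrictions to the market and to all copies of $J$ are efficient. In that case every resource is held by an agent who wants it. Let $X$ be the restriction to the market, and let $u_a$ denote the original market utility. The agents of $J_a$ see only resources of $J$ in each other's bundles. Their utilities from all other resources form the vector
\[
t\bigl(\tau+\lambda(u_a(X_a)-q_a)\bigr).
\]
The watchers have the same utilities and nonempty views as in $X$.

If the allocation is also fair, then these vectors are sufficient. So $u_a(X_a)\ge q_a$ for every $a$, and $X$ is acceptable.

Conversely, let $X$ be acceptable and efficient. Allocate each copy of $J$ by an allocation that shows $t(\tau)$ to be sufficient, and give the added private resources to their owners. The result is efficient. The watchers are content, and there is no objection within any $J_a$. The only agent of $J_a$ who wants anything held outside $J_a$ is $a$. She values an outside bundle at no more than $\lambda Q=\tau$ and has utility at least $\tau$. Since $f(B)\le\sum B$, she is content too.
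\end{proof}
\end{proof}

For criteria that do not depend on the unit of measurement, the exceptional case is a single one-parameter family.

\begin{corollary}
Let the threshold criterion $f$ be computable in polynomial time, with $f(\lambda B)=\lambda f(B)$ for all rational $\lambda>0$. If $f=\alpha\cdot\max$ for some $\alpha\in(0,1]$, then $f$-EXISTENCE is $\NP$-complete. Otherwise it is $\Stwo$-complete or its answer is always yes.
\end{corollary}
\begin{proof}
Such an $f$ is itemwise exactly when $f=\alpha\cdot\max$ with $\alpha=f(\{1\})\in[0,1]$. For $\alpha=0$ the answer is always yes. For $\alpha>0$, take a PARTITION instance with total $2s$ and all numbers at most $s$. Two agents value one resource at each of these numbers, and an extra resource at $s/\alpha$. A third agent wants only the extra resource. The bounds in case 2 can be met exactly when the numbers can be split evenly.
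\end{proof}

\section{Complexity of separating envy-free from unfair settings for general criteria}\label{sec:general}

Threshold criteria do not cover non-additive utilities, worthless resources, or criteria that depend on the composition of an agent's own bundle. Moreover, the yes-instances of the previous section need not have an envy-free efficient allocation. We now address all of this with a different reduction.

\begin{definition}[Domain]
A \emph{domain} is a class of utility functions that contains the additive ones. It must be closed under deleting resources, and under adding new resources that are valued additively.
\end{definition}

The additive, submodular and subadditive functions each form a domain. Our reduction only produces functions given by a table on a constant number of resources and a list of coefficients for the rest. The hardness results apply to any encoding into which this one can be converted in polynomial time.

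\begin{definition}[Regular criterion]
A criterion is \emph{regular} on a domain if it satisfies four axioms on the settings over that domain.
\begin{description}
\item[(A1) Relaxation.] Every envy-free allocation is fair.
\item[(A2) Bounded envy.] There is a constant $K$ such that in every fair allocation, every additive agent has $K$-bounded envy.
\item[(A3) Consistency.] A fair allocation remains fair if we delete some agents, and then delete any resources that no remaining agent holds.
\item[(A4) No small bribes.] For every unfair allocation there is an $\varepsilon>0$ with the following property. If we add new private resources to the setting, worth at most $\varepsilon$ in total to each agent, and give each to the agent who wants it, then the allocation remains unfair.
\end{description}
\end{definition}

\begin{theorem}\label{thm:general}
Let $F$ be regular on a domain. Either every setting over the domain has a fair and efficient allocation, or it is $\Stwo$-hard in both regimes to distinguish
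\begin{itemize}
\item settings over the domain that have an envy-free and efficient allocation, from
\item settings over the domain that have no fair and efficient allocation.
\end{itemize}
In the latter case $F$-EXISTENCE is $\Stwo$-hard. It is $\Stwo$-complete if utilities can be evaluated in polynomial time and fairness can be tested in $\coNP$.
\end{theorem}
\begin{proof}
For membership, we guess an allocation and make two $\coNP$ tests. By (A1), hardness of the separation implies hardness of $F$-EXISTENCE.

The plan is to offer each agent of a counterexample an outside source of utility. If a given workshop is blocked, the source yields enough to remove all her envy. If it is open, efficiency and bounded envy leave her only a small bribe. The following lemma provides the source.

\begin{lemma}\label{lem:gap}
Fix positive integers $K$ and $L$. From a $K$-sound workshop, with $\omega$ polynomially bounded, we can build in polynomial time an additive setting $\mathcal{M}$ with an agent $z$ and an integer $N$ such that:
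\begin{enumerate}
\item if the workshop is blocked, then some envy-free and efficient allocation gives $z$ utility $N$;
\item if the workshop is open, then $z$ has utility at most $N/L$ in every efficient allocation in which all other agents have $K$-bounded envy.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R=2K(\omega+1)$ and $N=4KRL$. The setting $\mathcal{M}$ consists of $N$ disjoint copies of the workshop, the agent $z$, and $NR$ coins. Every cashier values every coin at $\gamma$. Agent $z$ values every key at $1$ and every coin at $2$. All other new coefficients are zero.

Suppose the workshop is blocked. Use a blocking allocation in each copy, give $R$ coins to each cashier, and give all keys to $z$. Then $z$ has utility $N\ge2R$ and envies nobody. A cashier has at least $R\gamma$. She values another cashier's bundle at $R\gamma$, and any other bundle at less than $\omega\gamma\le R\gamma$. The workers envy nobody, by the definition of a blocking allocation.

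Take an allocation that is at least as good for everyone. A cashier with fewer than $R$ coins would have to gain at least $\gamma$ from her stock while none of her workers loses, which is impossible. So each cashier has exactly $R$ coins. Then $z$ has no coins and must keep all keys. Each copy is left with its stock, whose total utility was already maximal. So nobody gains, which proves the first claim.

Suppose the workshop is open, and take an allocation as in the second claim. By $(*)$, each stock is allocated cleanly within its copy, and the coins are held by $z$ and the $N$ cashiers. We proceed in three steps.
\begin{description}
\item[Every cashier has a coin.] Some agent has at least $NR/(N+1)\ge K(\omega+1)$ coins. A cashier without coins has utility below $\omega\gamma$, and she wants nothing but the coins in that agent's bundle. Her $K$-bounded envy would give $K(\omega+1)\gamma<K(\omega\gamma+\gamma)$, which is false.
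\item[Agent $z$ has no key.] Suppose she has the key of some copy. The workers of that copy have $K$-bounded envy, so they meet their quotas, and the allocation of its stock is improvable. Let $z$ hand over the key, carry out the improvement, and let the cashier give $z$ a coin. Nobody loses and $z$ gains, contrary to efficiency.
\item[Agent $z$ has few coins.] Some cashier has at most $R$ coins, and hence utility below $(R+\omega)\gamma$. Since her envy of $z$ is $K$-bounded, $z$ has at most $K(R+\omega+1)\le2KR$ coins.
\end{description}
So the utility of $z$ is at most $4KR=N/L$.
\end{proof}

Let $J$ be a counterexample over the domain, with agents $1,\dots,n$. We fix the following constants.
\begin{itemize}
\item $K$ is the constant of (A2).
\item $T$ is a positive integer that bounds all utilities in $J$.
\item $\varepsilon>0$ works in (A4) for each of the finitely many efficient allocations of $J$, all of which are unfair.
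\item $L=\lceil T/\varepsilon\rceil$.
\end{itemize}
Given a $K$-sound workshop from theorem \ref{thm:two} or \ref{thm:small}, build $\mathcal{M}$ by lemma \ref{lem:gap}, and multiply the utilities of $z$ by $T/N$. For each agent $j$ of $J$, glue a fresh copy $\mathcal{M}_j$ of this setting onto $J$, with $j$ in the role of $z$. The result is a setting over the domain, and all agents outside $J$ are additive. With theorem \ref{thm:two}, $N$ is bounded by a constant, and so is the number $n(2N+1)$ of agents. With theorem \ref{thm:small}, all numbers are polynomially bounded.

Suppose the workshop is blocked. Take any efficient allocation of $J$, and in each $\mathcal{M}_j$ take the allocation from the first claim of lemma \ref{lem:gap}. The result is efficient by lemma \ref{lem:glue}. There is no envy within any $\mathcal{M}_j$. The only agent of $\mathcal{M}_j$ who values anything held outside it is $j$. She has utility at least $T$ and values every outside bundle at no more than $T$. So the allocation is envy-free.

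Suppose the workshop is open and $Y$ is fair and efficient. By lemma \ref{lem:glue}, the restrictions of $Y$ to $J$ and to each $\mathcal{M}_j$ are efficient. By $(*)$, each resource of $\mathcal{M}_j$ is held by an agent of $\mathcal{M}_j$ who wants it. The agents of $\mathcal{M}_j$ other than $j$ have $K$-bounded envy by (A2), and they ignore all resources outside $\mathcal{M}_j$. So lemma \ref{lem:gap} applies, and $j$ gets utility at most $T/L\le\varepsilon$ from $\mathcal{M}_j$.

Delete all agents outside $J$, and all resources of the $\mathcal{M}_j$ that they hold. By (A3), what remains of $Y$ is fair. But it consists of an efficient allocation of $J$, together with private resources worth at most $\varepsilon$ to each agent. This contradicts the choice of $\varepsilon$.
\end{proof}

We now apply the theorem to some standard criteria \cite{CKMPSW,PR,BBKN}. In each of the following, the condition is required for all agents $a\ne b$.
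\begin{itemize}
\item \emph{$\alpha$-EFX}: $u_a(X_a)\ge\alpha\,u_a(X_b\setminus\{o\})$ for every $o\in X_b$ that $a$ wants. For \emph{$\alpha$-EFX$_0$} this is required for every $o\in X_b$.
\item \emph{PMMS}: $X_a\cup X_b$ cannot be split into two parts that $a$ both strictly prefers to $X_a$. For \emph{GMMS}, the same is required of any $k$ bundles that include $X_a$, split into $k$ parts.
\item \emph{EF1}: $X_b=\varnothing$, or $u_a(X_a)\ge u_a(X_b\setminus\{o\})$ for some $o\in X_b$.
\item \emph{Envy-freeness up to a $\beta$ fraction of a good}: the threshold criterion $\sum B-\beta\max B$.
\end{itemize}

\begin{corollary}\label{cor:named}
For each criterion below, $F$-EXISTENCE is $\Stwo$-complete in both regimes. It remains $\Stwo$-hard when every yes-instance is promised to have an envy-free and efficient allocation. The parameters $\alpha$ and $\beta$ are fixed rationals.
\begin{enumerate}
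\item For additive utilities: $\alpha$-EFX with $2/3<\alpha\le1$, $\alpha$-EFX$_0$ with $0<\alpha\le1$, PMMS, GMMS, and envy-freeness up to a $\beta$ fraction of a good with $0\le\beta<1$.
\item For submodular utilities that can be evaluated in polynomial time: EF1, even if all but two agents are additive.
\end{enumerate}
\end{corollary}
\begin{proof}
Axioms (A1) and (A3) are immediate from the definitions, and fairness can be tested in $\coNP$. For additive agents, GMMS implies PMMS, and PMMS implies EFX, because the resource in an EFX violation can be moved to the envious agent to give a better split. So (A2) holds with $K=\lceil1/\alpha\rceil$ for the $\alpha$-criteria, and with $K=1$ for the others. For (A4), a violation says that $u_a(X_a)$ is strictly below a certain number. Adding private resources does not lower that number, and it raises $u_a(X_a)$ by at most $\varepsilon$.

It remains to give counterexamples. For every $\alpha>2/3$, Mahabadi, Ramakrishnan and Tarnawski \cite[Theorems 1 and 2]{MRT} give a setting with four agents and positive additive values that has no efficient $\alpha$-EFX allocation. The case $\alpha=1$ also serves for PMMS and GMMS. For $\alpha$-EFX$_0$, follow \cite{PR,MRT}: two agents each have a private resource worth $1$, and both value a third resource at more than $1/\alpha$. For $\beta<1$, take two agents who want the same single resource. For EF1, Teh \cite{Teh}, modifying an example of \cite{MS}, gives two agents with strictly increasing submodular utilities on eight resources such that no EF1 allocation is efficient. In all these settings efficient allocations leave nothing unallocated, so it does not matter that we allow this.
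\end{proof}

The separation also limits search algorithms. Suppose a regular criterion has a counterexample, its fairness test is in $\coNP$, and utilities can be evaluated in polynomial time. Unless $\Stwo=\mathsf{P}^{\NP}$, no polynomial time algorithm with an $\NP$ oracle finds a fair and efficient allocation in every setting that has an envy-free and efficient one. Indeed, we could run such an algorithm with a time limit, test its output with two more oracle calls, and so perform the separation.

Finally, each axiom is needed unless $\NP=\Stwo$. Each criterion below is defined for additive utilities, satisfies the other three axioms, and has a counterexample, yet its existence problem is in $\NP$.
\begin{description}
\item[Without (A1):] Declare every allocation unfair.
\item[Without (A2):] Use the threshold criterion $f=\max$, which falls under case 2 of theorem \ref{thm:threshold}.
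\item[Without (A3):] Require envy-freeness if there are at most two agents, and EF1 otherwise. With three or more agents the answer is yes \cite{CKMPSW}. With two agents it is yes exactly when some allocation gives each agent at least half of her total value, since Pareto improvements preserve this property.
\item[Without (A4):] Require EF1, and require that no agent with utility zero envies anyone. In an efficient allocation this forces positive utility for every agent who wants something, so these agents must be matchable to distinct resources that they want. If they are, then maximizing the product of their utilities gives a fair and efficient allocation \cite{CKMPSW}.
\end{description}

\end{document}
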